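# Active Learning of Strict Partial Orders from an Arbitrary Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Transitivity lets an active learner deduce most labels of a strict partial order instead of asking for them, but one wrong answer can then corrupt many labels. We prove that the savings survive arbitrary errors. For any oracle on $n$ elements, $\tilde O(nw/\varepsilon^2)$ queries suffice to find a strict order of width at most $w$ whose disagreement with the oracle is within a factor $1+\varepsilon$ of the minimum. The same queries serve every hypothesis class of such orders. Conversely, $\Omega(nw)$ queries are needed even with a perfect oracle, and $\Omega(n/\varepsilon^2)$ even for total orders. The result follows from a general reduction from learning with arbitrary errors to noiseless deduction, which also improves the known query bounds for ranking and clustering. Our bounds concern queries, not running time.

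## 1 Introduction

In pool-based active learning, the learner chooses which examples to have labeled. When the labels form a relation with known properties, some of them follow from others. Liang et al. (2018) developed this idea for strict partial orders. Their learner closes the labeled set under deduction after every query, and they found that this substantially improves the learning of concept prerequisites. They assumed that every answer is correct, and left learning from a noisy oracle as an open direction. We study that question with no assumption on the errors.

**Problem.** Let $V$ be a set of $n$ elements. An oracle $W$ holds a fixed label for every ordered pair of distinct elements. The labels need not be transitive. Let $\operatorname{err}(G)$ be the number of pairs on which a relation $G$ disagrees with $W$. Given a class $\mathcal H$ of strict orders and $\varepsilon>0$, use as few queries as possible to find $\hat G\in\mathcal H$ with
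$$\operatorname{err}(\hat G)\le(1+\varepsilon)\min_{G\in\mathcal H}\operatorname{err}(G).\tag{1}$$

There is no additive slack in (1), so it includes exact learning from a perfect oracle. For orders of width at most $w$, that special case takes $\Theta(n(w+\log n))$ queries (Daskalakis et al., 2011). We ask whether the general case costs more. Throughout, $\tilde O$ hides powers of the logarithm of the pool size.

The question is difficult for three reasons. First, a learner that relies on deduction never checks a deduced label, and repeating a query returns the same answer.

Second, general bounds for agnostic active learning contain a product of two quantities. One measures the cost of search, such as the disagreement coefficient, and the other is the VC dimension or $\log|\mathcal H|$ (Hanneke, 2007; Wiener et al., 2015; Price and Zhou, 2023). Hanneke (2025) confines such a product to a lower-order term. Already for total orders both quantities are $\Omega(n)$, so the product is no better than asking for every label.

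Third, the current hypothesis does not show where its mistakes lie. Suppose it consists of $w/2$ disjoint chains of equal length, with $w$ a large multiple of $\sqrt n$. Detaching any $w/2$ elements changes at most $n$ labels. These elements can then carry an arbitrary two-level order, with $w^2/16$ unconstrained labels. A sample chosen from the hypothesis alone needs $\Omega(n^2)$ pairs to see a constant fraction of a randomly placed patch of this kind.

The closest work is that of Ailon (2012) and Ailon, Begleiter and Ezra (2014). The latter obtain (1) for total orders with $\tilde O(n/\varepsilon^3)$ queries. For equivalence relations with $w$ classes they use $\tilde O(n\operatorname{poly}(w,1/\varepsilon))$ queries, with a polynomial at least quadratic in $w$. We adopt their scheme of repeatedly estimating errors relative to a current hypothesis. Their samples, however, are chosen from that hypothesis alone. Bressan et al. (2019) treat clustering with an additive error term. A separate line assumes independent random errors, for sorting (Braverman and Mossel, 2008; Geissmann et al., 2025) and for clustering (Mazumdar and Saha, 2017). That assumption allows most errors to be corrected, so those guarantees are not comparable with (1). We know of no earlier subquadratic bound for (1) over all orders of width at most $w$, for $w\ge2$.

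We make three contributions. First, we prove a reduction that applies to any class of labelings of a finite pool. If querying at random and skipping deducible labels learns every member with $q$ correct answers in expectation, then $\tilde O(q/\varepsilon^2)$ queries to an arbitrary oracle achieve (1). No factor of the VC dimension is lost. Second, we solve the Problem with $\tilde O(nw/\varepsilon^2)$ queries for every class of orders of width at most $w$. We also obtain $\tilde O(nw/\varepsilon^2)$ for clustering, and $\tilde O(n/\varepsilon^2)$ for rankings and hierarchies. Third, we prove a lower bound of $\Omega(nw+n/\varepsilon^2)$. Thus for fixed $\varepsilon$ the query complexity is $\tilde\Theta(nw)$, with or without errors.

## 2 Reasoning from a Random Set of Labels

All proofs are given in the supplemental material.

### 2.1 Preliminary

Let $X$ be a pool of $N\ge2$ examples. We identify a labeling with its set of positive examples, and write $\triangle$ for symmetric difference. A *class* is a nonempty family of labelings. For relations on $V$, the pool is $X=\{(u,v)\in V\times V:u\ne v\}$.

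**Definition 1 (Strict Order and Width).** A strict order is an irreflexive and transitive relation. Its width is the largest size of a set of pairwise incomparable elements.

By Dilworth's theorem (1950), an order of width $w$ can be partitioned into $w$ chains.

**Definition 2 (Oracle and Error).** An oracle is any fixed set $W\subseteq X$. A query on $x$ reveals whether $x\in W$. The error of a labeling $G$ is $\operatorname{err}(G)=|G\triangle W|$.

**Definition 3 (Open Examples).** Let $\mathcal C$ be a class, $G\in\mathcal C$ and $T\subseteq X$. Then $\operatorname{Open}(G,T)$ is the set of examples on which the members of $\mathcal C$ that agree with $G$ on $T$ are not unanimous.

The *closure* of Liang et al. (2018) extends a labeled set by four rules:

- If $(a,b)$ and $(b,c)$ are positive, so is $(a,c)$.
- If $(a,b)$ is positive and $(a,c)$ is negative, then $(b,c)$ is negative.
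- If $(b,c)$ is positive and $(a,c)$ is negative, then $(a,b)$ is negative.
- If $(a,b)$ is positive, then $(b,a)$ is negative.

In a class of strict orders, no pair in the closure of $T$ is open. The next definition measures how much reasoning can achieve.

**Definition 4 (Deducible Class).** Let $q\ge1$. A class $\mathcal C$ is *$q$-deducible* if for every $\rho\in(0,1]$ there is a random set $T\subseteq X$ such that
$$\Pr[x\in T]\le\rho\ \text{ for all }x\in X,\qquad \mathbb E\,|\operatorname{Open}(G,T)|\le q/\rho\ \text{ for all }G\in\mathcal C.$$

The events $x\in T$ need not be independent. The definition involves no noise.

**Proposition 1.** The class of strict orders of width at most $w$ is $4nw$-deducible.

The strategy *Random-R* of Liang et al. repeatedly queries a uniformly random unlabeled pair and takes the closure. Its analogue for a general class is the *CAL* strategy (Cohn et al., 1994), which repeatedly queries a uniformly random open example. The *cost* of either strategy on $G$ is its expected number of queries when $W=G$, starting with no labels and ending with all of them.

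**Proposition 2.** A class of strict orders is $q$-deducible if Random-R has cost at most $q$ on each member. An arbitrary class is $q$-deducible if CAL has cost at most $q$ on each member.

A *hierarchy* is a rooted binary tree with leaf set $V$, and its *clusters* are the leaf sets of its subtrees. Its pool consists of the examples $(\{x,y\},z)$ with $x,y,z$ distinct. Such an example is positive if some cluster contains $x$ and $y$ but not $z$.

**Proposition 3.** The class of equivalence relations with at most $w$ equivalence classes is $2nw$-deducible. The class of hierarchies is $O(n\log^2n)$-deducible.

### 2.2 Reasoning Module for Nearby Hypotheses

We never apply deduction to the oracle's answers. We apply it to the hypotheses, where it is always valid, in order to describe them economically. For $h\in\mathcal C$ and $k=2^J$ with $J\ge1$, put
$$B=B(h,k)=\{G\in\mathcal C:|G\triangle h|\le k\},\qquad Z=\bigcup_{G\in B}(G\triangle h).$$

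**Theorem 1.** Let $\mathcal C$ be $q$-deducible. To every $G\in B$ one can assign sets
$$Z=U_0(G)\supseteq U_1(G)\supseteq\dots\supseteq U_J(G)=\varnothing$$
such that, writing $D_j(G)=(G\triangle h)\cap(U_{j-1}(G)\setminus U_j(G))$:

(i) $|U_j(G)|\le4qk\,2^{-j}$ for $0\le j\le J$;

(ii) for $1\le j\le J$, the pair $(U_j(G),D_j(G))$ takes at most $(N+1)^{10\cdot2^j}$ values as $G$ ranges over $B$.

The sets $D_1(G),\dots,D_J(G)$ partition $G\triangle h$. We call $U_j(G)$ a *container* of level $j$. Both $U_j(G)$ and $D_j(G)$ are called *pieces* of level $j$. They depend only on $\mathcal C$, $h$ and $k$, so they can be found without queries.

From one level to the next, the bound on the description length of a piece doubles, and so does the sampling rate needed to measure it. The bound on the size of a container halves. Sampling one container therefore costs the same at every level. What remains is to choose a few containers that serve all hypotheses at once.

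Describing a container by a small fingerprint goes back to Kleitman and Winston (1982). Matching sampling rates to counts of projections is familiar from cut sparsification (Fung et al., 2011).

## 3 Pool-Based Active Learning with an Arbitrary Oracle

Fix a $q$-deducible class $\mathcal C$, a hypothesis $h\in\mathcal C$, a radius $k=2^J\in[2,16N]$ and an accuracy $\xi\in[1/(72N),1]$. Let $F=h\triangle W$ be the unknown set of mistakes of $h$. Since
$$\operatorname{err}(G)-\operatorname{err}(h)=|G\triangle h|-2\,|F\cap(G\triangle h)|,\tag{2}$$
we need to estimate how many mistakes lie in each set $D_j(G)$. We use the parameters
$$L=\ln(N+1),\quad M=\lceil\log_2(6J/\xi)\rceil,\quad \alpha=\frac{2^{-M}}{6M+13},\quad K=\frac{216ML}{\alpha^2}.$$
Thus $J,M=O(L)$ and $K=O(L^6/\xi^2)$.

### 3.1 Query Strategy

In this subsection we assume $|F\cap Z|\le k$ and $0\le j<J$.

**Definition 5 (Design).** A design of level $j$ is a set $Y_j\subseteq Z$ with weights $\lambda_j:Y_j\to[2^{-M},1]$ such that
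$$\sum_{x\in Y_j}\lambda_j(x)\le16Mqk\,2^{-j},\tag{3}$$
$$\sum_{x\in F\cap Y_j\cap U_j(G)}\frac1{\lambda_j(x)}\le4Mk\quad\text{for all }G\in B.\tag{4}$$

Condition (3) controls the number of queries and (4) controls the variance. The set $Y_0=Z$ with $\lambda_0\equiv1$ is a design of level $0$.

To draw a *sample* from a design, query each $x\in Y_j$ independently with probability $p(x)=\min\{1,K2^j\lambda_j(x)/k\}$. By (3), this takes at most $16KMq$ queries in expectation. For $A\subseteq X$, define
$$\mu_j(A)=\frac{|F\cap Y_j\cap A|}{k},\qquad \hat\mu(A)=\sum_{\substack{x\in F\cap Y_j\cap A\\ x\text{ sampled}}}\frac1{k\,p(x)}.$$
The learner can compute $\hat\mu(A)$, and its expectation is $\mu_j(A)$.

**Proposition 4.** Fix a design of level $j$ and a set $R\subseteq X$, and draw a sample. With probability at least $1-N^{-2}$, for every $m\ge0$ and every union $A$ of $m$ pieces of level $j+1$,
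$$|\hat\mu(A\setminus R)-\mu_j(A\setminus R)|\le\alpha m.$$

We call such a sample *accurate for $R$*.

To build the next design, we look for a few containers outside which no container holds many mistakes. Setting aside regions of concentrated noise is also the idea behind the algorithm of Hanneke (2025). Choosing containers one at a time, each with a fresh sample, would cost an extra factor $1/\xi$. We choose them in batches instead, and raise the price of a container in each round.

> **Cover$(\theta)$.** Set $R_0=\varnothing$. For $t=0,1,\dots$:
> 1. Draw a fresh sample from the design of level $j$, and set $\pi_t=\theta+6t\alpha$.
> 2. Among all families $\mathcal A$ of containers of level $j+1$, including the empty family, let $\mathcal A_t$ maximize $\hat\mu\big((\bigcup\mathcal A)\setminus R_t\big)-\pi_t|\mathcal A|$.
> 3. Set $R_{t+1}=R_t\cup\bigcup\mathcal A_t$. If $\mathcal A_t$ is empty, return $R_{t+1}$.

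**Proposition 5.** Let $2^{-M}\le\theta\le1$, and suppose the sample of each round $t$ is accurate for $R_t$. Then Cover$(\theta)$ ends within $M+3$ rounds. It returns a union $R$ of at most $4/\theta$ containers of level $j+1$, and
$$\mu_j(U_{j+1}(G)\setminus R)\le2\theta\quad\text{for all }G\in B.$$

Now compute $R^{(i)}=\text{Cover}(2^{-i})$ for $i=1,\dots,M$, and set
$$Y_{j+1}=Y_j\cap\bigcup_{i=1}^MR^{(i)},\qquad \lambda_{j+1}(x)=\max\{2^{-i}:x\in R^{(i)}\}.\tag{5}$$

**Proposition 6.** If all samples in these calls are accurate, then (5) is a design of level $j+1$, and
$$\mu_j(U_{j+1}(G)\setminus Y_{j+1})\le2^{1-M}\quad\text{for all }G\in B.\tag{6}$$

### 3.2 The Learning Algorithm

The following procedure tests the assumption $|F\cap Z|\le k$ and then works through the levels.

> **Estimate$(h,k,\xi)$.**
> 1. Query each $x\in Z$ independently with probability $p_0=\min\{1,64L/k\}$. If more than $3p_0k/4$ answers disagree with $h$, *reject*.
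> 2. Starting from $Y_0=Z$ and $\lambda_0\equiv1$, build the designs of levels $1,\dots,J-1$ by (5).
> 3. For $j=0,\dots,J-1$, draw a fresh sample from the design of level $j$, with estimator $\hat\mu_j$.
> 4. Return the function $f_k(G)=|G\triangle h|-2k\sum_{j=0}^{J-1}\hat\mu_j(D_{j+1}(G))$ on $B(h,k)$.

**Proposition 7.** For every oracle, the following hold with probability $1-O(L^3/N^2)$. Estimate makes $O(qL^{10}/\xi^2)$ queries. It does not reject if $\operatorname{err}(h)\le k/2$. Whenever it does not reject,
$$|f_k(G)-(\operatorname{err}(G)-\operatorname{err}(h))|\le\xi k\quad\text{for all }G\in B(h,k).$$

Algorithm 1 first finds a hypothesis within a constant factor of the best. It then measures every other hypothesis against that one.

> **Algorithm 1: Active learning from an arbitrary oracle.**
>
> **Input:** a $q$-deducible class $\mathcal C$ and $\varepsilon\in(0,1]$.
>
> **Initialize:** let $h$ be any member of $\mathcal C$, and let $k_0$ be the least power of two that is at least $8N$.
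> 1. For $k=k_0,k_0/2,\dots,2$, run Estimate$(h,k,1/16)$. Unless it rejects, replace $h$ by a minimizer of $f_k$.
> 2. With $h$ now fixed, run Estimate$(h,k,\varepsilon/72)$ for $k=2,4,\dots,k_0$.
> 3. Put $f(h)=0$. For $G\ne h$, put $f(G)=f_k(G)$ for the least $k\ge|G\triangle h|$ not rejected in step 2. Return $h$ and $f$.

**Theorem 2.** Let $\mathcal C$ be $q$-deducible and $\varepsilon\in(0,1]$. For every oracle, $O(q\,\varepsilon^{-2}\log^{11}N)$ queries suffice to find $h\in\mathcal C$ and $f:\mathcal C\to\mathbb R$ such that, with probability at least $1-1/N$,
$$|f(G)-(\operatorname{err}(G)-\operatorname{err}(h))|\le\frac\varepsilon3\operatorname{err}(G)\quad\text{for all }G\in\mathcal C.\tag{7}$$
When (7) holds, for every nonempty $\mathcal H\subseteq\mathcal C$, every minimizer of $f$ over $\mathcal H$ satisfies (1).

## 4 Active Learning of a Strict Order

### 4.1 Relational Reasoning under Arbitrary Errors

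Theorem 2 and Proposition 1 give our main result.

**Theorem 3.** For $1\le w\le n$ and $\varepsilon\in(0,1]$, there is a randomized algorithm that makes
$$O(nw\,\varepsilon^{-2}\log^{11}n)$$
queries and has the following property for every oracle, with probability at least $1-1/(n(n-1))$. Given afterwards any class $\mathcal H$ of strict orders of width at most $w$, it returns $\hat G\in\mathcal H$ satisfying (1), with no further queries.

The class $\mathcal H$ may contain all such orders, or only those produced by a family of classifiers on given features. It may be chosen after the answers have been seen. If the oracle mislabels $m$ pairs of a true order $G\in\mathcal H$, the triangle inequality gives $|\hat G\triangle G|\le(2+\varepsilon)m$. The learner does not need to know $m$.

Theorem 2 and Propositions 2 and 3 give further cases.

**Corollary 1.** For every oracle, guarantee (1) can be met with probability at least $1-1/N$ using

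(i) $\tilde O(q/\varepsilon^2)$ queries, for any class of strict orders on which Random-R has cost at most $q$, whatever their width;

(ii) $\tilde O(q/\varepsilon^2)$ queries, for any class on which CAL has cost at most $q$;

(iii) $\tilde O(nw/\varepsilon^2)$ queries, for clusterings with at most $w$ clusters;

(iv) $\tilde O(n/\varepsilon^2)$ queries, for hierarchies.

Part (i) says that the savings of Random-R can be kept under arbitrary errors, up to a factor $\tilde O(1/\varepsilon^2)$. In part (iii), the factor $nw$ is necessary even for a perfect oracle (Davidson et al., 2014).

### 4.2 Bounds on the Number of Queries

**Theorem 4.** Let $n$ be sufficiently large, $1\le w\le n$ and $\varepsilon>0$. Suppose a randomized algorithm makes at most $Q$ queries. Suppose that for every oracle, with probability at least $2/3$, it outputs a labeling whose error is at most $1+\varepsilon$ times the least error of an order of width at most $w$. Then

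(i) $Q=\Omega(nw)$;

(ii) $Q=\Omega(n/\varepsilon^2)$, provided $n^{-1/3}\le\varepsilon\le1/32$.

Part (i) is the known counting bound for a perfect oracle (see Daskalakis et al., 2011), included for completeness. Up to logarithmic factors, Theorem 3 is therefore optimal for all $w$ when $\varepsilon$ is fixed. It is also optimal throughout the stated range of $\varepsilon$ when $w$ is fixed.

## 5 Conclusion

For fixed $\varepsilon$, an arbitrary oracle raises the number of queries needed to learn a strict order of given width by at most a polylogarithmic factor. The proof uses relational reasoning to compress hypotheses, and uses the oracle's answers to decide where to sample.

The algorithm searches exhaustively over containers, and we have not optimized its logarithmic factors. Polynomial time cannot be expected in the generality of Theorem 2, because the objective in (1) is APX-hard for clusterings even when all labels are known (Charikar et al., 2005). Two questions remain: (i) whether $\tilde O(nw)$ queries give a constant factor in polynomial time; (ii) where the query complexity lies between $nw+n/\varepsilon^2$ and $nw/\varepsilon^2$ when both $w$ and $1/\varepsilon$ grow.

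## A Supplemental Material

### A.1 Proof of Proposition 1

We use random pivots, in the spirit of Ailon, Charikar and Newman (2008). Put each element in a set $S$ independently with probability $\rho/2$. Let $T$ consist of the pairs with an endpoint in $S$, so that $\Pr[x\in T]\le\rho$.

Fix $G$, a partition of $G$ into at most $w$ chains, an element $u$, and a chain $C$ of the partition. The elements $v$ with $(u,v)\in G$ form a suffix of $C\setminus\{u\}$. The others form a prefix.

Let $v$ be the $i$-th element of the suffix. If $v\in S$, then $(u,v)\in T$. If an earlier element $z$ of the suffix is in $S$, then the positive pairs $(u,z),(z,v)\in T$ force $(u,v)$ to be positive. So $(u,v)$ is open with probability at most $(1-\rho/2)^i$.

Now let $v$ be the $i$-th element from the end of the prefix. If a later element $z$ of the prefix is in $S$, then $(v,z)$ is positive and $(u,z)$ is negative, which forces $(u,v)$ to be negative. The same bound follows. Hence
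$$\mathbb E|\operatorname{Open}(G,T)|\le2nw\sum_{i\ge1}(1-\rho/2)^i\le4nw/\rho.\qquad\square$$

### A.2 Proof of Proposition 2

Fix $G$. Write $\overline T$ for the closure of $T$ in the case of Random-R, and for $X\setminus\operatorname{Open}(G,T)$ in the case of CAL. In both cases the map $T\mapsto\overline T$ is monotone and idempotent, $T\subseteq\overline T$, and $\overline T$ is disjoint from $\operatorname{Open}(G,T)$.

Give the examples independent uniform times $\tau(x)\in[0,1]$. The strategy is equivalent to scanning the examples in time order and querying $x$ exactly when it is outside the closure of the earlier examples.

Let $a_x(t)$ be the probability that $x$ is outside the closure of $\{x'\ne x:\tau(x')\le t\}$. This function is nonincreasing, so
$$\Pr[x\text{ is queried}]=\int_0^1a_x(t)\,dt\ge\rho\,a_x(\rho).$$
For $T=\{x:\tau(x)\le\rho\}$ we obtain $\mathbb E|\operatorname{Open}(G,T)|\le\sum_xa_x(\rho)\le q/\rho$. $\square$

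### A.3 Proof of Proposition 3

We use the inequality $(1-p)^t\le1/(pt)$.

For equivalence relations, take $S$ and $T$ as in A.1. If $S$ meets the equivalence class $C$ of $v$, then $(u,v)$ is not open. The expected number of open pairs is therefore at most $n\sum_C|C|(1-\rho/2)^{|C|}\le2nw/\rho$.

For hierarchies, select each unordered pair of leaves independently with probability $\rho/3$. Let $T$ consist of the examples whose three leaves include a selected pair. If $\{s,s'\}$ is selected, the labels on $T$ determine the largest cluster that contains $s$ but not $s'$. It consists of $s$ and all $x$ for which $(\{x,s\},s')$ is positive.

Every triple of leaves has exactly one positive example, say $(\{x,y\},z)$. Let $A$ be the smallest cluster containing $x$ and $y$, and let $A'$ be the smallest containing all three leaves. Suppose a selected pair has $s\in A$ and $s'\in A'\setminus A$. The cluster it determines contains $A$ and is a proper subset of $A'$, so it excludes $z$. All three labels of the triple are then determined. Hence the triple has an open example with probability at most
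$$\frac{3}{\rho\,|A|\,(|A'|-|A|)}.$$

For fixed $x,y$, list the leaves $z\notin A$ by increasing $|A'|$. The $i$-th has $|A'|-|A|\ge i$. For fixed $x$, list the leaves $y$ by increasing $|A|$. The $i$-th has $|A|\ge i$. Summing the two harmonic series and then summing over $x$ gives $O(n\log^2n/\rho)$. $\square$

### A.4 Proof of Theorem 1

We first bound $|Z|$. Take the random set $T$ for $\rho=1/(2k)$. Each $x\in Z$ lies in $G\triangle h$ for some $G\in B$. With probability at least $1/2$, the set $T$ misses $G\triangle h$, and then $x\in\operatorname{Open}(h,T)$. Thus $|Z|/2\le2qk$, which is (i) for $j=0$.

Let $1\le j<J$, and take the random set $T$ for $\rho=2^j/k$. Call $T$ *good for* $G\in B$ if
$$|T\cap(G\triangle h)|\le4\cdot2^j\quad\text{and}\quad|\operatorname{Open}(G,T)|\le4qk\,2^{-j}.$$
By Markov's inequality, $T$ is good for $G$ with probability at least $1/2$.

We now fix a short list of outcomes, as in Newman (1991). The probability that none of $N+1$ independent copies of $T$ is good for $G$ is at most $2^{-N-1}$, and $|B|\le2^N$. So some list of $N+1$ sets contains a good set for every $G\in B$. Let $T_j(G)$ be the first good set in this list. For $j=J$, put $T_J(G)=X$. This set is good and leaves no example open.

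Define $U_j(G)=U_{j-1}(G)\cap\operatorname{Open}(G,T_j(G))$. These sets are nested and satisfy (i), and $U_J(G)=\varnothing$.

The *$j$-th fingerprint* of $G$ consists of the position of $T_j(G)$ in its list and the set $T_j(G)\cap(G\triangle h)$. It takes at most $(N+1)^{1+4\cdot2^j}\le(N+1)^{5\cdot2^j}$ values. Since $h$ is fixed, it determines the labels of $G$ on $T_j(G)$. These determine $\operatorname{Open}(G,T_j(G))$ and the labels of $G$ outside that set.

Consequently the first $j$ fingerprints determine $U_j(G)$ and $D_j(G)$. Since $5(2+4+\dots+2^j)\le10\cdot2^j$, part (ii) follows. $\square$

### A.5 Proof of Proposition 4

The case $m=0$ is trivial. Fix a union $A$ of $m\ge1$ pieces of level $j+1$. In $\hat\mu(A\setminus R)$, the terms with $p(x)=1$ are constant. The other terms are independent, and the term of $x$ is either $0$ or
$$\frac1{K2^j\lambda_j(x)}\le\frac{2^M}{K2^j}.$$

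Each piece of level $j+1$ lies in a container of level $j$. By (4), the total variance is at most
$$\sum_{x\in F\cap Y_j\cap A}\frac1{kK2^j\lambda_j(x)}\le\frac{4Mm}{K2^j}.$$
Since $2^M\alpha\le1$, Bernstein's inequality bounds the probability of a deviation above $\alpha m$ by
$$2\exp\left(-\frac{\alpha^2m^2K2^j}{8Mm+\frac23\,2^M\alpha m}\right)\le2\exp\left(-\frac{\alpha^2mK2^j}{9M}\right)=2e^{-24m2^jL}.$$

By Theorem 1(ii), there are at most $2(N+1)^{20\cdot2^j}\le e^{21\cdot2^jL}$ pieces of level $j+1$. So there are at most $e^{21m2^jL}$ choices of $A$. The total failure probability is at most
$$\sum_{m\ge1}2e^{-3mL}\le4(N+1)^{-3}\le N^{-2}.\qquad\square$$

### A.6 Proof of Proposition 5

Let $a_t=|\mathcal A_t|$. The family $\mathcal A_t$ scores at least as well as the empty family. By accuracy,
$$\mu_j(R_{t+1}\setminus R_t)\ge(\pi_t-\alpha)a_t.\tag{8}$$

It also scores at least as well as $\mathcal A_t\cup\mathcal A$, for any family $\mathcal A$. So adding $\mathcal A$ raises the estimated mass by at most $\pi_t|\mathcal A|$. The two estimates being compared have errors at most $\alpha(a_t+|\mathcal A|)$ and $\alpha a_t$. Therefore
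$$\mu_j\big((\textstyle\bigcup\mathcal A)\setminus R_{t+1}\big)\le(\pi_t+\alpha)|\mathcal A|+2\alpha a_t.\tag{9}$$

Apply (8) in round $t+1$, and (9) with $\mathcal A=\mathcal A_{t+1}$. This gives
$$(\pi_t+5\alpha)a_{t+1}\le(\pi_t+\alpha)a_{t+1}+2\alpha a_t,$$
so $a_{t+1}\le a_t/2$.

Since $\mu_j(X)\le1$ and $\alpha\le\theta/2$, inequality (8) gives $a_0\le2/\theta\le2^{M+1}$. Hence at most $4/\theta$ containers are chosen in all, and $a_t=0$ for some $t\le M+2$.

In that last round, apply (9) to a single container. Its mass outside the returned set is at most
$$\pi_t+\alpha\le\theta+(6M+13)\alpha=\theta+2^{-M}\le2\theta.\qquad\square$$

### A.7 Proof of Proposition 6

By Proposition 5 and Theorem 1(i), $|R^{(i)}|\le4\cdot2^i\cdot4qk\,2^{-(j+1)}$. Thus
$$\sum_{x\in Y_{j+1}}\lambda_{j+1}(x)\le\sum_{i=1}^M2^{-i}|R^{(i)}|\le16Mqk\,2^{-(j+1)},$$
which is (3).

Fix $G\in B$, and consider the points of $F\cap Y_{j+1}\cap U_{j+1}(G)$ of weight $2^{-i}$. For $i\ge2$ they lie in $Y_j\setminus R^{(i-1)}$, so by Proposition 5 there are at most $4\cdot2^{-i}k$ of them. For $i=1$ the same bound holds because $|F\cap Z|\le k$. Each of the $M$ weights therefore contributes at most $4k$ to the sum in (4), which proves (4).

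Finally, $\mu_j$ is supported on $Y_j$, and $Y_j\cap R^{(M)}\subseteq Y_{j+1}$. So (6) follows from Proposition 5 with $\theta=2^{-M}$. $\square$

### A.8 Proof of Proposition 7

**The test.** If $p_0=1$, step 1 counts $F\cap Z$ exactly. Otherwise Chernoff bounds apply, with failure probability at most $e^{-p_0k/32}\le N^{-2}$. In both cases, apart from that failure, the test passes if $|F\cap Z|\le k/2$ and rejects if $|F\cap Z|>k$. We may thus assume $|F\cap Z|\le k$ in the remaining steps.

**The samples.** Suppose all samples so far were accurate. By Proposition 6, the next one is drawn from a valid design. Its set $R$ is fixed before it is drawn, with $R=\varnothing$ in step 3. By Proposition 4, it is accurate with conditional probability at least $1-N^{-2}$. As long as this continues, at most $J(M(M+3)+1)=O(L^3)$ samples are drawn. So all are accurate with probability $1-O(L^3/N^2)$.

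**The number of queries.** Each sample has expected size at most $16KMq=O(qL^7/\xi^2)$. The test has expected size at most $256qL$. By Chernoff bounds, each exceeds twice its bound with probability at most $N^{-2}$. The total is $O(qL^{10}/\xi^2)$.

**The estimate.** Fix $G\in B$ and omit it from the notation. The sets $D_{j+1}$ partition $G\triangle h$, so
$$\frac{|F\cap(G\triangle h)|}{k}-\sum_{j=0}^{J-1}\mu_j(D_{j+1})=\frac1k\sum_{j=0}^{J-1}|(F\cap D_{j+1})\setminus Y_j|.$$

A point counted in the $j$-th term on the right lies in $Y_{i-1}\setminus Y_i$ for some $1\le i\le j$. It also lies in $D_{j+1}\subseteq U_j\subseteq U_i$. No point is counted twice. By (6), the right side is at most
$$\sum_{i=1}^{J-1}\mu_{i-1}(U_i\setminus Y_i)\le2J\,2^{-M}.$$

Replacing each $\mu_j(D_{j+1})$ by $\hat\mu_j(D_{j+1})$ changes the sum by at most $J\alpha\le J2^{-M}$. By (2), the error of $f_k(G)$ is at most $6J2^{-M}k\le\xi k$. $\square$

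### A.9 Proof of Theorem 2

If $\varepsilon<1/N$, or if $N$ is below an absolute constant, querying the whole pool meets the bound. Otherwise run Algorithm 1. It calls Estimate $O(L)$ times. With probability $1-O(L^4/N^2)\ge1-1/N$, all calls satisfy Proposition 7, and together they make $O(qL^{11}/\varepsilon^2)$ queries. We halt with an arbitrary output if this budget, or the round bound of Proposition 5, is exceeded.

Assume that all calls succeed. Let $G^*$ minimize the error over $\mathcal C$, and put $e^*=\operatorname{err}(G^*)$.

**Step 1 ends with $\operatorname{err}(h)\le6e^*$.** A call with radius $k$ that does not reject yields a hypothesis whose error is within $k/8$ of the least error in $B(h,k)$. In particular, no call raises the error by more than $k/8$.

Suppose a call with $k\ge8e^*$ starts with $\operatorname{err}(h)\le k/2$, as the first call does. It does not reject. Also $|G^*\triangle h|\le e^*+k/2\le k$. So it ends with error at most $e^*+k/8\le k/4$, which is the required starting condition for radius $k/2$.

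Let $k^*$ be the last radius that is at least $8e^*$. By induction, the error after that call is at most $k^*/4$. If $e^*=0$, then $k^*=2$ and the final error is $0$. Otherwise $k^*<16e^*$, and the later calls add less than $k^*/8$ in total. The final error is then less than $3k^*/8<6e^*$.

**Steps 2 and 3 give (7).** The claim is trivial for $G=h$. If $G\ne h$, then $\operatorname{err}(G)\ge1$, since otherwise $e^*=0$ and $G=W=h$. Moreover,
$$\operatorname{err}(h)\le6\operatorname{err}(G),\qquad|G\triangle h|\le7\operatorname{err}(G).$$
So every call in step 2 with $k\ge12\operatorname{err}(G)$ passes its test and has $G\in B(h,k)$. The same is always true for $k=k_0$. The radius used to define $f(G)$ is therefore at most $24\operatorname{err}(G)$. Proposition 7 with $\xi=\varepsilon/72$ gives (7).

Finally, let $\hat G$ minimize $f$ over $\mathcal H$. For every $G\in\mathcal H$,
$$(1-\varepsilon/3)\operatorname{err}(\hat G)\le f(\hat G)+\operatorname{err}(h)\le f(G)+\operatorname{err}(h)\le(1+\varepsilon/3)\operatorname{err}(G).$$
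Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$ for $\varepsilon\le1$, this proves (1). $\square$

### A.10 Proof of Theorem 4

**Part (i).** There are at least $2^{nw/12}$ orders of width at most $w$. For $w=1$ this is clear. For $w\ge2$, put $r=\lfloor w/2\rfloor$ and $\ell=\lfloor n/(2r)\rfloor$. Take $r$ lower chains and $r$ upper chains, each of length $\ell$. Put the remaining elements in one chain above all of them.

Let the $s$-th element of a lower chain precede the $t$-th element of an upper chain if $s<t$, and not if $s>t$. Each of the $r^2\ell\ge nw/12$ pairs with $s=t$ can be labeled freely. The result is always a strict order of width at most $w$.

When $W$ is one of these orders, the algorithm must output $W$. Some choice of its random bits succeeds on two thirds of them, and with those bits it has at most $2^Q$ possible outputs. Hence $Q\ge nw/12-1$.

**Part (ii).** We use a standard argument with biased coins. Split $V$ into elements $u_1,\dots,u_m$ and a set $A$ of size $b$, where $m=\lfloor n/2\rfloor$ and $b=n-m$. Then $N\le4mb$. Put $\beta=8\varepsilon\le1/4$, so that $\beta^3b\ge1$.

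Choose $\sigma\in\{-1,1\}^m$ uniformly. Given $\sigma$, draw all labels independently. A pair $(u_i,a)$ with $a\in A$ is positive with probability $1/2+\beta\sigma_i$. Every other label is a fair coin. Call $N/2-\operatorname{err}(G)$ the *advantage* of a labeling $G$.

Let $G_\sigma$ be a total order, depending only on $\sigma$, that places $u_i$ before all of $A$ if $\sigma_i=1$ and after all of $A$ otherwise. Its advantage has mean $\beta mb=\Omega(n^{5/3})$ and variance at most $N/4$. So it is at least $\frac56\beta mb$ with probability $1-o(1)$. A successful output then has advantage at least
$$\tfrac56\beta mb-\varepsilon N\ge\tfrac13\beta mb.$$
Writing $a^+$ for the positive part of the output's advantage, we get
$$\mathbb E\,a^+\ge(2/9-o(1))\,\beta mb.\tag{10}$$

For an upper bound, fix the algorithm's random bits and assume it never repeats a query. Given the answers so far, the signs $\sigma_i$ are independent. Their means are
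$$z_i=\tanh\big(s_i\operatorname{artanh}(2\beta)\big),$$
where $s_i$ is the number of positive answers minus the number of negative answers on $\{u_i\}\times A$.

Each $z_i$ is a martingale starting at $0$. A query changes at most one of them, by at most $\operatorname{artanh}(2\beta)\le3\beta$. Hence at the end $\sum_i\mathbb Ez_i^2\le9\beta^2Q$, and so $\sum_i\mathbb E|z_i|\le3\beta\sqrt{mQ}$.

The queried pairs contribute at most $Q/2$ to the output's advantage. Given the answers, the contribution of the other pairs has mean at most $\beta b\sum_i|z_i|$ and variance at most $\beta^2b^2m+N/4$. Therefore
$$\mathbb E\,a^+\le Q/2+3\beta^2b\sqrt{mQ}+\beta b\sqrt m+n/2.$$

Suppose $Q\le cm/\beta^2$ with $c=10^{-3}$. Since $\beta^3b\ge1$, the right side is at most $(c+3\sqrt c+o(1))\beta mb$. This contradicts (10) for large $n$. Thus $Q>cm/\beta^2=\Omega(n/\varepsilon^2)$. $\square$
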